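# Multisplitting in Interval Branch-and-Bound Methods: A Short Proof of the Convergence Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csallner, Csendes and Markót bounded the error after $k$ iterations of the interval branch-and-bound method that uses an $\alpha$-convergent inclusion function and always cuts the oldest box, across a longest edge, into $s$ equal parts. We derive their bound, with the same constant, from the pigeonhole principle and a geometric sum. The proof needs no assumption on the shape of the initial box, and it allows boxes without a global minimizer to be discarded. The same two steps yield their best case estimate and explicit estimates for their accelerated algorithm.

**Key words:** Branch-and-bound method; Convergence speed; Global optimization; Interval arithmetic; Multisplitting

## 1. Introduction

This paper concerns the speed at which interval methods approach the value

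$$f^*=\min_{x\in X}f(x),$$

where $X\subset\mathbb R^n$ is a box, that is, a product of $n$ compact intervals, and $f:X\to\mathbb R$ attains its minimum. The width $w(Y)$ of a box $Y$ is the length of its longest edge, and we put $W=w(X)$. For a bounded set $S$ of reals, $\mathrm{lb}\,S$ and $\mathrm{ub}\,S$ are its infimum and supremum, and $w(S)=\mathrm{ub}\,S-\mathrm{lb}\,S$. An *inclusion function* $F$ assigns to each box $Y\subseteq X$ a compact interval $F(Y)$ containing the range $f(Y)$.

DEFINITION 1. Let $\alpha,c>0$. An inclusion function $F$ is *$\alpha$-convergent with constant $c$* if $w(F(Y))-w(f(Y))\le c\,w(Y)^\alpha$ for all boxes $Y\subseteq X$. It is *isotone* if $F(Y)\subseteq F(Z)$ whenever $Y\subseteq Z$.

### 1.1. THE BRANCH-AND-BOUND SCHEME

Fix an integer $s\ge2$. The following method was analyzed by Csallner, Csendes and Markót [4]. For $s=2$ it is the Hansen algorithm [5, 11].

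**Multisplitting Algorithm**

*Step 1.* Start with the current box $A:=X$, an empty list $L$, and $k:=1$.

*Step 2.* Cut $A$ across one of its longest edges into $s$ equal boxes, and append them to $L$.

*Step 3.* Optionally, remove from $L$ some boxes that contain no global minimizer.

*Step 4.* Take the first (oldest) box off $L$ as the new $A$, increase $k$ by one, and return to Step 2.

A stopping rule plays no role below and is omitted. Let $A_k$ and $P_k$ denote $A$ and $L\cup\{A\}$ at the start of cycle $k$. The error of the lower bound available at that moment is

$$e_k=f^*-\min_{Y\in P_k}\mathrm{lb}\,F(Y).$$

The boxes form a tree with root $X$, in which the *depth* $d(Y)$ is the number of cuts leading from $X$ to $Y$. The search is breadth-first: read from $A$ to the end of $L$, the depths never decrease and exceed $d(A)$ by at most one, and every cycle preserves this. Hence

$$d(A_1)\le\dots\le d(A_k)\le d(Y)\qquad\text{for all }Y\in P_k. \tag{1}$$

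### 1.2. EARLIER CONVERGENCE PROOFS

The main result of [4], Theorem 7 there, is that an $\alpha$-convergent $F$ gives

$$e_k\le c\,W^\alpha s^\alpha\bigl(k(s-1)+1\bigr)^{-\alpha/n} \tag{2}$$

when Step 3 is not used. As reported in [4], the case $s=2$ and Lemma 1 below go back to [3].

The proof in [4] first passes to an *$s$-quasi hypercube*, a box in which the ratio of any two edges is less than $s$. It then groups the cycles into levels that begin with congruent boxes. Three successive results determine the length of the list at each level, the number of cycles in a level, and the indices of these cycles (Lemma 1 and Theorems 5 and 6 there).

A different argument, for bisection of the box with the smallest lower bound, is due to Balakrishnan, Boyd and Balemi [1]; see also [2]. It shows that the aspect ratios stay bounded, finds a box of small volume, and converts volume into width. The resulting constant depends on the aspect ratio of $X$.

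Both arguments control the shapes of the boxes. The proof in Subsection 2.1 dispenses with this by following a single edge along a single branch. It uses no levels, congruence, aspect ratios or volumes, and it quotes no other result.

Its ingredients have familiar relatives. Geometric decay of size with depth is known for subdivisions of a cube [6] and for longest-edge subdivision of simplices [8, 9]. Counting nodes depth by depth is standard in optimistic optimization [7, 10]. Our pigeonhole step is a finite form of the folklore remark that some direction is cut infinitely often along an infinite branch. The contribution here is the observation that this finite form gives exactly (2), for every initial box.

## 2. The Convergence Speed of Multisplitting

### 2.1. THE WORST CASE BOUND

The first lemma bounds the error by the width, and the second bounds the width by the depth.

LEMMA 1. *If $F$ is $\alpha$-convergent with constant $c$, then $f^*-\mathrm{lb}\,F(Y)\le c\,w(Y)^\alpha$ for every box $Y\subseteq X$.*

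*Proof.* Since $f^*\le\mathrm{lb}\,f(Y)$ and $\mathrm{ub}\,f(Y)\le\mathrm{ub}\,F(Y)$,

$$f^*-\mathrm{lb}\,F(Y)\le\mathrm{lb}\,f(Y)-\mathrm{lb}\,F(Y)+\mathrm{ub}\,F(Y)-\mathrm{ub}\,f(Y)=w(F(Y))-w(f(Y)).\qquad\square$$

LEMMA 2. *A box $Y$ of depth $d$ satisfies $w(Y)\le s^{1-\lceil (d+1)/n\rceil}\,W$.*

*Proof.* Label each of the $d$ ancestors of $Y$ with the direction in which it was cut, and label $Y$ with the direction of one of its longest edges. Among these $d+1$ labels, some direction $i$ occurs $m\ge\lceil(d+1)/n\rceil$ times. Let $Z\supseteq Y$ be the last box labelled $i$. Its $i$th edge is a longest edge of $Z$, and it arose from the $i$th edge of $X$ by $m-1$ divisions by $s$. Thus $w(Y)\le w(Z)\le s^{1-m}W$. $\square$

THEOREM 1. *Let $X$ be any box and let $F$ be $\alpha$-convergent with constant $c$. Then the multisplitting algorithm, with or without Step 3, satisfies (2) for every $k\ge1$.*

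*Proof.* Let $Y\in P_k$ have depth $d$. By (1), the $k$ distinct nodes $A_1,\dots,A_k$ have depth at most $d$. Therefore $k\le1+s+\dots+s^d$, that is, $k(s-1)+1\le s^{d+1}$. Lemma 2 gives

$$w(Y)\le sW\bigl(s^{d+1}\bigr)^{-1/n}\le sW\bigl(k(s-1)+1\bigr)^{-1/n}, \tag{3}$$

and Lemma 1 turns this into (2). $\square$

This completes the proof of the main theorem. The right-hand side of (2) decreases in $k$, so the bound also holds if the list is inspected at the end of cycle $k$.

REMARK 1. The constant cannot be lowered. Take $X=[0,1]^n$, $f=0$ and $F(Y)=[-c\,w(Y)^\alpha,0]$. For an integer $l\ge0$ let $k=(s^{n(l+1)}-1)/(s-1)$. Then $A_k$ has depth $n(l+1)-1$, so one of its edges has been cut at most $l$ times. Hence $e_k\ge c\,s^{-\alpha l}$, which is the right-hand side of (2).

### 2.2. OTHER INTERVAL SELECTION RULES

The choice of the oldest box entered the proof only through (1), so other choices are easily treated. Part 2 below concerns the Moore–Skelboe rule. Its isotone case with $s=2$ is in [3], and the device of returning to the cycle in which a small box was selected is used in [1].

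THEOREM 2. *Let $F$ be $\alpha$-convergent with constant $c$.*

1. *If Step 4 always selects a widest box, then (2) holds.*
2. *If Step 4 always selects a box with the smallest $\mathrm{lb}\,F$, then $\min_{j\le k}e_j$ is at most the right-hand side of (2). If $F$ is also isotone, then (2) itself holds.*

*Proof.* Let $A_j$ be a deepest box among $A_1,\dots,A_k$. The derivation of (3) applies to $Y=A_j$, whatever the selection rule. Note also that each member of $P_k$ is contained in a member of $P_j$.

In case 1, no member of $P_k$ is therefore wider than $A_j$, and Lemma 1 applies. In case 2, $e_j=f^*-\mathrm{lb}\,F(A_j)$ has the required bound by Lemma 1, and isotonicity gives $e_k\le e_j$. $\square$

## 3. Levels and Accelerating Devices

The other two convergence speed theorems of [4] mention levels in their statements. We now derive the corresponding estimates from the same lemmas, again selecting the oldest box in Step 4.

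### 3.1. THE BEST CASE BOUND

DEFINITION 2. The *level* of cycle $k$ is $l=\lfloor d(A_k)/n\rfloor$.

In [4], where $X$ is an $s$-quasi hypercube, level $l$ means that the largest width lies in $(s^{-l-1}W,\,s^{-l}W]$. The two definitions agree for such an $X$. Indeed, an edge that has been cut is shorter than every uncut edge. The first $n$ cuts along a branch therefore use each direction once and produce a copy of $X$ scaled by $1/s$, after which the pattern repeats.

Since $\lceil(d+1)/n\rceil=\lfloor d/n\rfloor+1$, property (1) and the two lemmas show that a cycle $k$ on level $l$ satisfies

$$e_k\le c\,W^\alpha s^{-\alpha l}. \tag{4}$$

THEOREM 3 ([4, Theorem 8]). *If $F$ is $\alpha$-convergent with constant $c$ and $k$ is the first cycle of a level, then*

$$e_k\le c\,W^\alpha\bigl((k-1)(s-1)+1\bigr)^{-\alpha/n}.$$

*Proof.* Let $l$ be that level. The nodes $A_1,\dots,A_{k-1}$ have depth less than $nl$, so $(k-1)(s-1)+1\le s^{nl}$. Now use (4). $\square$

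### 3.2. THE $\eta$-ACCELERATED ALGORITHM

The effect of Step 3 is modelled in [4] as follows. The algorithm starts from $M$ subboxes of $X$ that together contain all global minimizers. We give each of them depth $0$, so that (1), Lemma 2 and (4) remain valid. Let $M_l$ be the number of boxes present at the start of level $l$. All of these have depth $nl$. For $0<\eta\le1$, the algorithm is *$\eta$-accelerated* if

$$M_{l+1}\le qM_l,\qquad q=\eta s^n,$$

on all levels considered.

THEOREM 4. *Let $F$ be $\alpha$-convergent with constant $c$, and let cycle $k$ of the $\eta$-accelerated algorithm be on level $l$.*

*1. If $q>1$, then*

$$e_k\le c\,W^\alpha\Bigl(\frac{2Mq}{q-1}\Bigr)^{\alpha/n}\eta^{\alpha l/n}s^{\alpha(n-1)/n}k^{-\alpha/n}. \tag{5}$$

*2. If $q\le1$, then*

$$e_k\le c\,W^\alpha\Bigl(1+\frac{k(s-1)}{M(l+1)}\Bigr)^{-\alpha l/n}. \tag{6}$$

*For $l\ge1$, the right-hand side of (6) is at most $c\,W^\alpha\bigl(4Ml/(sk)\bigr)^{\alpha l/n}$.*

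*Proof.* A box present at the start of a level accounts, with its descendants, for at most $\sigma=1+s+\dots+s^{n-1}$ cycles of that level. Hence

$$k\le\sigma M(1+q+\dots+q^l).$$

If $q>1$, we use $\sigma\le2s^{n-1}$ to obtain

$$k\le\frac{2Mq}{q-1}\,s^{n-1}\eta^ls^{nl}.$$

If $q\le1$, we obtain

$$k\le M(l+1)\,\frac{s^n-1}{s-1}.$$

Solving the first inequality for $s^{nl}$ and the second for $s^n$, and substituting into (4), gives (5) and (6). The last assertion follows from $l+1\le2l$ and $s-1\ge s/2$. $\square$

REMARK 2. Theorem 11 of [4] states these rates as

$$O\bigl(\eta^{\alpha l/n}s^{\alpha(n-1)/n}k^{-\alpha/n}\bigr)\qquad\text{and}\qquad O\bigl((l/(sk))^{\alpha l/n}\bigr).$$

Inequality (5) is the first rate with an explicit constant, and (6) is inequality (46) of [4], from which the second rate is read off there. Two qualifications are needed. The first constant must depend on $q$. For $n\ge2$, the second rate fails in general with a constant independent of $l$, which is why our factor $4M$ stands inside the power.

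To see this, take $X=[0,1]^n$ as the only starting box, and let

$$f(x)=x_1+\dots+x_n,\qquad F(Y)=[\mathrm{lb}\,f(Y)-w(Y)^\alpha,\ \mathrm{ub}\,f(Y)].$$

Use Step 3 only in the last cycle of each level, keeping just the box that contains the origin. Then every $M_l$ equals $1$, so any $q\in[1,s^n]$ is admissible. The last cycle of level $l$ is $k=(l+1)\sigma$, and the box containing the origin shows that $e_k\ge s^{-\alpha(l+1)}$. For $l\ge1$ it follows that

$$\frac{e_k^{n/\alpha}}{\eta^ls^{n-1}/k}\ge\frac{l+1}{s^nq^l},\qquad\frac{e_k^{n/\alpha}}{(l/(sk))^l}\ge\frac1{s^n}\Bigl(\frac{\sigma}{s^{n-1}}\Bigr)^l.$$

As $l\to\infty$, the first ratio is unbounded for $q=1+1/l$, and the second is unbounded for $q=1$ and $n\ge2$.

## 4. Summary and Conclusions

The worst case bound for multisplitting with an $\alpha$-convergent inclusion function rests on two counts. A breadth-first search that holds a box of depth $d$ in cycle $k$ satisfies $k(s-1)+1\le s^{d+1}$. Among the $d+1$ boxes on the branch ending in that box, at least $(d+1)/n$ share the direction of a longest edge. Together these give the inequality of Csallner, Csendes and Markót, with its optimal constant, for initial boxes of any shape. The same counts cover the best case, the Moore–Skelboe rule with an isotone inclusion function, and the $\eta$-accelerated algorithm with the constants qualified as in Remark 2.
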